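# The Price of a Noisy Base: Optimal Error, Context Length, and the Critical Window for Sign-Lost Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a base leaves a fraction ν of an attribute undecodable, no in-context learner predicts the sign-lost relation $y=|m+e|$ with normalized error below floor(ν). That bound ignores the context length $n$ and the key dimension $d$. For Gaussian keys we determine the error of the best learner. It equals $\mathrm{floor}(\nu_{\rm eff})$ for an explicit $\nu_{\rm eff}>\nu$, up to a remainder that is polynomially small in $d$, uniformly over all $n$ and all $\nu\in[0.01,1)$. We also resolve the onset of learning at $n=d/(2(1-\nu)^2)$, for every $\nu\in(0,1)$. The transition has relative width $d^{-1/3}$. Inside this window the best learner improves on a constant predictor by an amount of order $(1-\nu)^2d^{-2/3}$, with no logarithmic factor. On both sides of the window we obtain the leading constant. Earlier exact formulas are limits at fixed ν and fixed $n/d$, and at the threshold they say only that the improvement tends to zero.

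## 1 Introduction

An in-context learner pays for two things: the part of the task that its base does not encode, and the part that its context does not reveal. The main theorem of Anonymous (2027, Theorem 2, requirement R1) prices the first. For sign-lost relations it gives every learner the bound $\mathrm{NMSE}\ge\mathrm{floor}(\nu)$. It also bounds the information in one example by $\frac12\log(1/\nu)$, which yields a necessary context length through Fano's inequality. We ask for the full price: what error does the best learner have at given $n$, $d$ and ν?

**Why the floor is not enough.** At $\nu=1/2$ the floor is 0.78. As $d$ grows, however, the optimal error tends to 1 for all $n\le2d$, and to about 0.97 at $n=4d$. As $\nu\to1$, the information bound asks for about $d/(1-\nu)$ examples, whereas the true order is $d/(1-\nu)^2$.

**Three results.** Theorem 3 replaces both parts of R1 by matching upper and lower bounds. Part (a) gives the optimal error. Part (b) gives the size of the gain over a constant predictor at every context length, including the critical window. Part (c) gives the best attainable correlation with the task direction, and hence the required context length with its constant.

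**What is new.** The scalar equation behind $\nu_{\rm eff}$, and the limiting error at fixed ν and $n/d$, come from Barbier et al. (2019). The location of the threshold follows from their work and from Mondelli & Montanari (2019). Estimation rates at all noise levels are known up to logarithms (Chen et al., 2014; Kwon et al., 2021). We add a finite-size formula that stays valid as $\nu\to1$ and $n/d\to\infty$, and the finite-size law of the transition. To our knowledge, the critical window of the Bayes error had not been determined for phase retrieval or for mixed linear regression.

## 2 Setting

**Model.** Put $\theta=1-\nu$. After dividing key differences and labels by $\sqrt2$, the pair relation with isotropic Gaussian keys reads

$$y=|\sqrt\theta\,k^\top u+\sqrt\nu\,\xi|,\qquad k\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,1),\quad \|u\|=1.\tag{1}$$

The context $D_n$ consists of $n$ independent examples. Attaching a random sign to $y$ turns (1) into symmetric two-component mixed linear regression.

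**Optimal error and correlation.** Over all learners $\hat y$ and all unit-vector estimators $\hat u$, which may depend on ν, define

$$R=\inf_{\hat y}\sup_u\frac{\mathbb E(y-\hat y(k,D_n))^2}{\mathrm{Var}(y)},\qquad \rho=\sup_{\hat u}\inf_u\mathbb E(\hat u^\top u)^2 .$$

The best constant predictor has error 1. We use the parameters

$$\lambda=2\theta^2n/d,\qquad \varepsilon=\min\{|\lambda-1|,1\},\qquad N=d\varepsilon^3,\qquad\gamma=1+4\theta .$$

**Constants.** Fix $\nu_0>0$ and let $\nu\in[\nu_0,1)$. The constants $c,C,d_0$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\nu_0$. Throughout, $d\ge d_0$. Tensor norms are Frobenius norms, and $\|X\|_p$ is the $L^p$ norm of a random variable.

**Replicas.** Give $u$ the uniform prior. Let $w_1,w_2,\dots$ be independent posterior samples, let $\langle\cdot\rangle$ be the posterior average, and put $Q_{ij}=w_i^\top w_j$ and $Q=Q_{12}$. The symbol $\mathbb E$ averages over data and replicas. Given the data, $u$ is distributed as one more replica (the Nishimori identity).

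## 3 Why the floor is not attained

The correlation of $|x_1|$ and $|x_2|$, for standard Gaussians with correlation $t$, is

$$\kappa(t)=\frac{\sqrt{1-t^2}+t\arcsin t-1}{\pi/2-1}.$$

**Proposition 1 (Error and overlap).** $\mathrm{floor}(\nu)=1-\kappa(\theta)$ and $R=1-\mathbb E\,\kappa(\theta Q)$.

The floor is therefore the bound $|Q|\le1$, and improving it means locating the overlap. Define

$$\psi(t)=\int_0^\infty\frac{\operatorname{sech}(\pi\omega/2)}{(1+t\omega^2)^{3/2}}\,\mathrm d\omega,\qquad \varphi(x)=(1-x)\,\frac{1-\sqrt{1-\theta x}\;\psi(\theta x)}{2\theta x\,(1-\theta x)},\qquad\varphi(0)=1 .$$

**Lemma 2 (The scalar equation).** Suppose $\nu\ge0.01$ or $\lambda\notin(1.5,2.95)$. For $\lambda>1$, the equation $\lambda\varphi(x)=1$ has exactly one root $q^\star\in(0,1)$. Put $q^\star=0$ for $\lambda\le1$. Then

$$(x-q^\star)(1-\lambda\varphi(x))\ge c(1+\lambda)(x-q^\star)^2\qquad(0\le x\le1).\tag{2}$$

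For $\lambda>1$ we have $q^\star\asymp\varepsilon$ and $q^\star=(\lambda-1)/(\lambda\gamma)+O(\varepsilon^2)$. If $\nu\ge0.01$, then $-C\le\varphi'\le-c$ on $[0,1]$.

## 4 Representation: the error of the best learner

Call $(\nu,\lambda)$ *regular* unless both $\nu<0.01$ and $1.5<\lambda<3$. In particular, the neighbourhood of the threshold $\lambda=1$ is regular for every ν.

**Theorem 3 (Sharp R1).** There is an absolute constant $c_0>0$ such that the following hold for all $\nu\in[\nu_0,1)$, $n\ge0$ and $d\ge d_0$.

(a) If $(\nu,\lambda)$ is regular and $\nu_{\rm eff}=\nu+(1-\nu)(1-q^\star)$, then

$$|R-\mathrm{floor}(\nu_{\rm eff})|\le C\theta^2d^{-1/80}.$$

(b) Whether or not $(\nu,\lambda)$ is regular,

$$1-R\asymp\theta^2\cdot\begin{cases}1/(d\varepsilon),&\lambda\le1-d^{-1/3},\\ d^{-2/3},&|\lambda-1|\le d^{-1/3},\\ \varepsilon^2,&\lambda\ge1+d^{-1/3}.\end{cases}$$

In the first case, and in the third case for regular $(\nu,\lambda)$, we have respectively

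$$1-R=\frac{\theta^2\,(1+O(N^{-c_0}))}{(\pi-2)\,d\,(1-\lambda)},\qquad\qquad 1-R=\kappa(\theta q^\star)\,(1+O(N^{-c_0})).$$

(c) If $(\nu,\lambda)$ is regular, then $|\rho-q^\star|\le Cd^{-1/160}$. If $1\le\lambda\le1+d^{-1/3}$, then $\rho\asymp d^{-1/3}$.

By (a), a finite context acts like a worse base: the unlearned share $1-q^\star$ of the decodable variance joins the residual. By (b), the formula predicts the gain with vanishing *relative* error once $\lambda-1\gg d^{-1/3}$. This range cannot be extended to the threshold, where $q^\star=0$ but the gain has order $\theta^2d^{-2/3}$.

**Corollary 4 (Context length).** Fix $x\in(0,1)$. As $d\to\infty$, uniformly in $\nu\in[0.01,1)$, the least $n$ for which $\rho\ge x$ is

$$(1+o(1))\,\frac{d}{2(1-\nu)^2\varphi(x)}.$$

## 5 Overlap: identities and bounds for the posterior

Theorem 3 rests on the following five statements. All proofs are in Appendix A.

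**A side channel.** To break the sign symmetry, we let the posterior also observe $S_r=dr\,u+\sqrt d\,W_r$, where $W$ is an independent standard Brownian motion in $\mathbb R^d$. This multiplies the likelihood of $w$ by $e^{S_r^\top w}$. The original problem is $r=0$. Put

$$T_p=\langle w^{\otimes p}\rangle,\qquad m=T_1,\qquad q=\|m\|^2=\langle Q\rangle,$$

$$a_p=a_p(n,r)=\mathbb EQ^p=\mathbb E\|T_p\|^2,\qquad b_p=\mathbb E[Q_{12}^pQ_{13}Q_{23}].$$

By Jensen's inequality, more information can only increase $a_p$. In particular $a_p$ is nondecreasing in $n$ and $r$. We write $a_p'=\partial_ra_p$.

**Lemma 5 (Adding and removing side information).**

(a) $\mathbb E(Q-q)^2\le3(a_2a_1'/d)^{1/2}$.

(b) $a_4\le2b_2+6a_3'/d$.

(c) For integers $1\le h\le n$, $\ a_2(n,0)\ge a_2(n-h,r)-6dr\,a_1(n,r)/(\theta^2h)$.

**An exact identity.** Let $\ell(y\mid z)$ be the density of $|\sqrt\theta z+\sqrt\nu\xi|$. Its score is

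$$s(y,z)=\partial_z\log\ell(y\mid z)=-\frac{\theta z}\nu+\frac{\sqrt\theta\,y}\nu\tanh\frac{\sqrt\theta\,yz}\nu .\tag{3}$$

**Lemma 6 (Integration by parts).** Put $s_i=s(y_n,k_n^\top w_i)$, $U=1-Q^2$ and $V=Q_{23}-Q_{12}Q_{13}$. For every polynomial $f$,

$$\mathbb E[(d-1)Qf(Q)-Uf'(Q)]=dr\,\mathbb E[f(Q)(U-V)]+n\,\mathbb E[f(Q)(s_1s_2U-s_1s_3V)].\tag{4}$$

**One more example.** Let $q_0\in[0,1]$ be a function of $\mathcal G=(D_n,S_r)$. For $t\in[0,1]$ set

$$z(w,\eta)=\sqrt t\,k^\top w+\sqrt{1-t}\,\big(\sqrt{q_0}\,\omega+\sqrt{1-q_0}\,\eta\big),$$

where $k,\omega,\eta$ are fresh standard Gaussians. Observe $\mathcal G$, $k$, $\omega$ and $y\sim\ell(\cdot\mid z(u,\eta))$, with $\eta$ hidden. Let $\mathbb E_t$ be expectation in this experiment, with replicas $(w_i,\eta_i)$. At $t=1$ it is the model with $n+1$ examples. Put $z_i=z(w_i,\eta_i)$, $s_i=s(y,z_i)$ and $\mathcal D_i=\partial_{z_i}+s_i$.

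**Lemma 7 (Interpolation).** Let $F$ be a bounded function of $\mathcal G,w_1,\dots,w_L$. Let $G$ be obtained by applying finitely many of $\mathcal D_1,\dots,\mathcal D_L$ to the constant 1. With $X_{ij}=\mathbb E_t[F\,(Q_{ij}-q_0)\,\mathcal D_i\mathcal D_jG]$,

$$\frac{\mathrm d}{\mathrm dt}\mathbb E_t[FG]=\sum_{i<j\le L}X_{ij}-(L-1)\sum_{i\le L}X_{i,L+1}+\binom L2X_{L+1,L+2}.\tag{5}$$

If $G$ involves at least two distinct indices, its $L^p$ norm under $\mathbb E_t$ is at most $C_{p,G}\,\theta^2$ for every finite $p$.

**Near the threshold.** Fix $\beta=1/200$.

**Proposition 8 (Moment equations).** Suppose $\lambda\le1+d^{-\beta}$ and $r\le3d^{-2\beta}$, and put $\alpha=\|Q\|_4$. For $p=0,1,2$, with $a_{-1}=0$,

$$(1-\lambda)a_{p+1}+\lambda\gamma\,b_p=ra_p+\frac pd\,a_{p-1}+O\big(d^{-\beta/8}\alpha^{p+2}+(r+1/d)\,\alpha^{p+1}\big).\tag{6}$$

**Proposition 9 (Critical overlap).** Suppose $\lambda\le1+d^{-\beta}$, and put $\delta=\max\{\lambda-1,d^{-1/3}\}$. Then $\|Q\|_4\lesssim\delta$ for all $r\le\delta^2$.

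At $\lambda=1$ the first term of (6) disappears, so the equations control $b_p$ rather than the moments of $Q$. Lemma 5(b) converts $b_2$ into $a_4$ at the cost of a derivative in $r$. If the overlap were much larger than δ, the resulting differential inequality would force $a_3$ to blow up at finite $r$.

## 6 Related work

**Exact asymptotics.** The closest result is that of Barbier et al. (2019). For a fixed channel, an i.i.d. prior and $n/d$ tending to a constant, they obtain the limiting Bayes error wherever their variational problem has a unique optimizer. The equation $q=\lambda q\varphi(q)$ is their fixed-point equation, and the state evolution of Rangan (2011), specialized to (1). Maillard et al. (2020) treat further designs. Mondelli & Montanari (2019) bound weak recovery thresholds, and Step 1 of Appendix A.6 adapts their second-moment computation. Defilippis et al. (2026) study how such thresholds scale at high noise.

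**Finite samples.** Chen et al. (2014) and Kwon et al. (2021) give estimation rates for mixed regression at all signal-to-noise ratios, up to constants and logarithms. Chen et al. (2026) track message passing non-asymptotically in noiseless phase retrieval, at a fixed sampling ratio above the threshold.

**Critical windows.** The exponent $1/3$ is familiar from spiked random matrices (Baik et al., 2005). Du & Huang (2026a;b) establish the corresponding overlap scale, and its limit law, for the critical Sherrington–Kirkpatrick model. That model has a quadratic Hamiltonian, whereas the log-likelihood of (1) is not quadratic.

**Techniques.** Lemma 7 is a Bayesian version of Talagrand's cavity interpolation for the perceptron (Talagrand, 2011). Gaussian side channels are a standard way to concentrate overlaps (Lelarge & Miolane, 2019), and their martingale form is stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). The idea of obtaining a critical exponent from a differential inequality in an external field is that of Aizenman & Barsky (1987).

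## 7 Scope and conclusion

We assume independent isotropic Gaussian keys, which the floor itself does not need. The optimal learner is the posterior mean, and we make no claim about its running time. Constants may deteriorate as $\nu_0\to0$. In the region $\nu<0.01$, $1.5<\lambda<3$ we prove only the order of the gain; at $\nu=0$ this range contains the hard phase described by Barbier et al. (2019). The exponents $1/3$ and $2/3$ are sharp. The remainder exponents are small and not optimized, and we do not identify the leading constant inside the window.

Within this model, decodability and context length act through one effective noise ratio. Learning starts at $n=d/(2(1-\nu)^2)$, over a window of order $d^{2/3}/(1-\nu)^2$ examples.

## A Proofs

### A.1 Proposition 1

Let $F(z)=\mathbb E|\sqrt\theta z+\sqrt\nu\xi|$. The Bayes rule is $\langle F(k^\top w)\rangle$. It is invariant under a joint rotation of all keys, so its risk does not depend on $u$, and it is minimax. Its mean squared error is $\mathrm{Var}(y)-\mathrm{Var}\langle F(k^\top w)\rangle$.

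For fixed $w_1,w_2$, the covariance of $F(k^\top w_1)$ and $F(k^\top w_2)$ is that of $|x_1|$ and $|x_2|$ at correlation $\theta Q$, namely $\mathrm{Var}(y)\kappa(\theta Q)$. This gives $R$. Taking $w_1=w_2=u$ gives the floor. ∎

We record three consequences of $\kappa'(t)=\arcsin(t)/(\pi/2-1)$. The function κ is an even power series with nonnegative coefficients. It satisfies $\kappa(t)=t^2/(\pi-2)+O(t^4)$. The map $x\mapsto\kappa(\theta\sqrt x)$ is convex and $C\theta^2$-Lipschitz on $[0,1]$. In particular, at $r=0$,

$$1-R\asymp\theta^2a_2,\qquad 1-R=\frac{\theta^2a_2}{\pi-2}+O(\theta^2a_4).\tag{7}$$

### A.2 Lemma 2

Let Ω have density $\frac12\operatorname{sech}(\pi\omega/2)$. Its characteristic function is $\operatorname{sech}$, so $\mathbb E\Omega^2=1$ and $\mathbb E\Omega^4=5$. Since $\psi(t)=\mathbb E(1+t\Omega^2)^{-3/2}$, the function ψ is smooth and convex on $[0,1]$, and $\psi(t)=1-\frac32t+\frac{75}8t^2+O(t^3)$. Hence $1-\sqrt{1-t}\,\psi(t)=2t-10t^2+O(t^3)$. It follows that φ has two bounded derivatives and

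$$\varphi(x)=1-\gamma x+O(x^2).\tag{8}$$

The bound $\operatorname{sech}(\pi\omega/2)\le(1+\omega^2)^{-1}$ gives $\psi(1)\le\int_0^\infty(1+\omega^2)^{-5/2}\mathrm d\omega=2/3$. By convexity, $\tilde\psi(t)=(1-\psi(t))/t$ is nonincreasing, so $\tilde\psi\ge1/3$. With $v=\sqrt{1-\theta x}$,

$$2\varphi=\frac{1-x}{v^2}\,g,\qquad g=\frac1{1+v}+v\,\tilde\psi(\theta x)\ge\frac2{\sqrt3}-\frac13>\frac45 .$$

The factor $(1-x)/v^2$ lies in $[0,1]$ and has $x$-derivative $-\nu/v^4$. Also $\mathrm dv/\mathrm dx=-\theta/(2v)$. Therefore

$$2v^4\varphi'\le-\frac45\nu+E(v),\qquad E(v)=\frac{v^3}2\Big(\frac1{(1+v)^2}-\frac13\Big)_+ .$$

We have $E(v)\le v^3/3$, and $E(v)=0$ for $v\ge\sqrt3-1$. Since $(1+v)^2\ge4v$, also $E(v)\le v^2(2-2v-v^2)_+/24\le1/128$, the middle expression being largest at $v=1/2$. There are three cases.

- **$\nu\ge0.01$.** As $0.008>1/128$, we have $\varphi'\le-c$ everywhere.
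- **$\nu<0.01$ and $\lambda\le1.5$.** Where $\theta x\le0.44$, we have $E=0$ and $\varphi'\le-c$. Jensen's inequality gives $\psi(0.44)\ge1.44^{-3/2}$, so $\tilde\psi(0.44)\le1$. Where $\theta x\ge0.44$, we have $v\le3/4$, so $g\le\frac47+\frac34$ and $\lambda\varphi\le111/112$.
- **$\nu<0.01$ and $\lambda\ge2.95$.** Where $v^3\le2\nu$, we have $\varphi'\le-c$. Where $v^3\ge2\nu$, we have $(\nu/v^2)^3\le\nu/4<7^{-3}$. There $(1-x)/v^2=(1-\nu/v^2)/\theta\ge6/7$, so $\varphi\ge12/35$ and $\lambda\varphi-1\ge c\lambda$.

Since $\varphi(0)=1$ and $\varphi(1)=0$, each case gives a unique root and (2) when $\lambda>1$. For $\lambda\le1$, use $1-\lambda\varphi(x)\ge1-\varphi(x)\ge cx$.

Let $\lambda>1$. Taking $x=0$ in (2) gives $q^\star\lesssim\varepsilon$. The identity $1-1/\lambda=1-\varphi(q^\star)$ and (8) give the reverse bound and the expansion. ∎

If $\lambda>1$ and $0<\lambda'<\lambda$ are both covered by the lemma, take $x=q^\star(\lambda')$ in (2). Since $\varphi(x)\le1/\lambda'$,

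$$q^\star(\lambda)-q^\star(\lambda')\le C(\lambda/\lambda'-1).\tag{9}$$

### A.3 Lemma 5

The process $S_r-d\int_0^rm\,\mathrm dr'$ is $\sqrt d$ times a Brownian motion $\widetilde W$ in the observation filtration. Itô's formula gives $\mathrm dT_p=\sqrt d\,\langle w^{\otimes p}\,(w-m)^\top\mathrm d\widetilde W\rangle$, and so

$$a_p'=d\;\mathbb E\|T_{p+1}-T_p\otimes m\|^2.\tag{10}$$

(a) With $\Sigma=T_2-mm^\top$ we have $\langle(Q-q)^2\rangle=\|\Sigma\|^2+2m^\top\Sigma m\le3\|T_2\|\,\|\Sigma\|$. Apply Cauchy–Schwarz and (10).

(b) Let $\Delta=\|T_4-T_3\otimes m\|$. Write $m=\|m\|v$ with $\|v\|=1$, and put $P=vv^\top$. Applying $I-P$ in the last index annihilates $T_3\otimes m$. Since $T_4$ is symmetric, applying $I-P$ in any one index of $T_4$ leaves norm at most Δ. The projection $I-P^{\otimes4}$ is dominated by the sum of these four commuting projections, so

$$\|T_4\|^2\le\langle(v^\top w)^4\rangle^2+4\Delta^2 .$$

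Contracting $T_4-T_3\otimes m$ with $v^{\otimes4}$ gives $\langle(v^\top w)^4\rangle\le\Delta+\|\langle(m^\top w)ww^\top\rangle\|$. Jensen's inequality in $w_3$ gives $\|\langle(m^\top w)ww^\top\rangle\|^2\le\langle Q_{12}^2Q_{13}Q_{23}\rangle$. Thus $a_4\le2b_2+6\,\mathbb E\Delta^2$, and (10) applies.

(c) The I-MMSE identity (Guo et al., 2005) states that the derivative of $I(u;\sqrt\tau u+Z)$ in τ, for standard Gaussian $Z$, is half the minimum mean squared error. It gives $I(u;S_r)\le dr/2$ and $I(u;S_r\mid D_n)=\frac d2\int_0^r(1-a_1(n,r'))\,\mathrm dr'$. Since $S_r$ and $D_n$ are independent given $u$,

$$I(S_r;D_n)=I(u;S_r)-I(u;S_r\mid D_n)\le dr\,a_1(n,r)/2 .$$

By the chain rule, some $j\in[n-h,n-1]$ has $I_j:=I(S_r;y\mid D_j,k)\le dr\,a_1(n,r)/(2h)$, where $(k,y)$ is example $j+1$. Pinsker's inequality gives

$$\mathbb E\big(\mathbb E[\cos y\mid D_j,S_r,k]-\mathbb E[\cos y\mid D_j,k]\big)^2\le2I_j .$$

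Now $\mathbb E[\cos y\mid k,u]=e^{-\nu/2}\cos(\sqrt\theta\,k^\top u)$. Its degree-two Hermite component in $k$ is $-\frac\theta2e^{-1/2}((k^\top u)^2-1)$. Keeping only this component bounds the left side below by

$$\frac{\theta^2}{2e}\,\mathbb E\|T_2(j,r)-T_2(j,0)\|^2=\frac{\theta^2}{2e}\big(a_2(j,r)-a_2(j,0)\big).$$

Monotonicity in $n$ and $2e<6$ finish the proof. ∎

### A.4 Lemma 6

The posterior density on the sphere is proportional to $e^{H(w)}$, where $H(w)=S_r^\top w+\sum_\mu\log\ell(y_\mu\mid k_\mu^\top w)$. As a field in $w_1$, the tangent vector $f(Q)(w_2-Qw_1)$ has divergence $Uf'(Q)-(d-1)Qf(Q)$. By the divergence theorem, the left side of (4) equals

$$\mathbb E\Big[f(Q)\,(w_2-Qw_1)^\top\Big(S_r+\sum_\mu s(y_\mu,k_\mu^\top w_1)\,k_\mu\Big)\Big].$$

Replace $w_1$ by $u$. Condition on $u$, on the labels, and on the components of $S_r$ and of the keys along $u$. The orthogonal components are independent centered Gaussians, with variances $dr$ and 1 respectively.

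Integrate by parts in these components. Differentiating the posterior average over $w_2$ inserts $w_2-w_3$ for $S_r$, and $s_2w_2-s_3w_3$ for $k_n$. Finally, $(w_2-Qw_1)^\top w_2=U$ and $(w_2-Qw_1)^\top w_3=V$, and the examples are exchangeable. ∎

### A.5 Lemma 7

By (3), $|\partial_z^js|\le C_j\theta(1+y+|z|)^{j+3}$. By the Nishimori identity, each pair $(y,z_i)$ has the law of $(|\sqrt\theta z+\sqrt\nu\xi|,z)$ with $z$ standard Gaussian, for every $t$. Each term of $G$ has at least one factor $\partial_z^js_i$ for each index $i$ involved. Hölder's inequality gives the moment bound.

Let $[\cdot]$ average over independent pairs $(w_i,\eta_i)$, with $w_i$ drawn from the posterior given $\mathcal G$ and $\eta_i$ standard Gaussian. Then

$$\mathbb E_t[FG]=\mathbb E\int_0^\infty\frac{\big[FG\prod_{i\le L}\ell(y\mid z_i)\big]}{[\ell(y\mid z)]^{L-1}}\,\mathrm dy .$$

For fixed $y$, differentiate in $t$ and integrate by parts in $k$, ω and the $\eta_i$. This is legitimate because ℓ is bounded and the posterior moments of $z$ grow polynomially in $(y,\|k\|,|\omega|)$.

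When both $z$-derivatives fall on one replica, $(k,\omega)$ contributes the coefficient $(1-q_0)/2$ and η contributes $-(1-q_0)/2$. These terms cancel. When the derivatives fall on distinct replicas $i,j$, the coefficient is $Q_{ij}-q_0$. The three terms of (5) correspond to zero, one or two derivatives falling on the denominator. The moment bound justifies integrating over $t$ and $y$. ∎

### A.6 Proposition 8

**Step 1: a rough bound.** Let $\mathcal L(w)$ be the likelihood ratio against the law in which keys, labels and $S_r\sim\mathcal N(0,drI)$ are independent. With the uniform measure on the sphere and $x=d^{-\beta/3}$, put $Z=\int\mathcal L$ and $Z_x=\int_{|w^\top u|>x}\mathcal L$. Since $Z_x\le Z$ and $\mathbb E[1/Z]=1$,

$$\Pr(|Q|>x)=\mathbb E[Z_x/Z]\le\mathbb E\sqrt{Z_x/Z}\le\sqrt{\mathbb EZ_x}.$$

For standard Gaussian $z$ and $y\sim\ell(\cdot\mid z)$,

$$h_j(y):=\mathbb E[\mathrm{He}_j(z)\mid y]=\theta^{j/2}\,\mathrm{He}_j(y)\,\mathbf 1\{j\text{ even}\}.\tag{11}$$

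The likelihood ratio of one example is $\sum_jh_j(y)\mathrm{He}_j(k^\top w)/j!$. Two such ratios at overlap $\tau$ therefore have inner product $(1-\theta^2\tau^2)^{-1}$, and

$$\mathbb EZ_x\le\sqrt d\int_{x<|\tau|<1}(1-\theta^2\tau^2)^{-n}\,e^{dr\tau}\,(1-\tau^2)^{(d-3)/2}\,\mathrm d\tau .$$

Write $-\log(1-\tau^2)=\tau^2+J$, where $J\ge\tau^4/2$. Comparing power series gives $-n\log(1-\theta^2\tau^2)\le\frac{\lambda d}2(\tau^2+\theta^2J)$. For large $d$ we have $d-3-\lambda\theta^2d\ge\nu_0d/2$. So for $|\tau|>x$ the logarithm of the integrand is at most

$$\tfrac12(d^{1-\beta}+3)\tau^2+3d^{1-2\beta}|\tau|-\tfrac18\nu_0d\tau^4\le-c\sqrt d .$$

Hence $a_{2j}\le C_jd^{-2j\beta/3}$ for every $j$.

**Step 2: remainders.** Interpolate the last example with $q_0=0$. (If $n=0$, the last term of (4) is absent.) The experiment at time $t$ is obtained from an ordinary example by replacing its key $k'$ with $\sqrt t\,k'+\sqrt{1-t}\,k''$, where $k''$ is an independent Gaussian. It carries less information, so $\mathbb E_tQ^{2j}\le a_{2j}$.

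Call a term a *remainder* if it is bounded by $\theta^2\sup_t\mathbb E_t[|\Pi|\,\Xi]$, where Π is a product of at least $p+3$ overlaps and Ξ has bounded moments of every order. Consider the event that $\Xi>d^{\beta/8}$ or that some overlap in Π exceeds $d^{-\beta/4}$ in modulus. By Step 1 and Markov's inequality, its probability is smaller than any power of $d$. Off this event, bound Ξ and one overlap directly, and apply Hölder's inequality to the rest. A remainder is thus at most

$$C\theta^2(d^{-\beta/8}\alpha^{p+2}+d^{-3})\lesssim\theta^2d^{-\beta/8}\alpha^{p+2}.$$

The last step uses $\alpha^2\ge a_2\ge1/d$, which holds because $\operatorname{tr}T_2=1$.

**Step 3: coefficients.** At $t=0$ the $w_i$ are independent of $(y,z_1,z_2,\dots)$, and the $z_i$ are independent given $y$. Since $\mathcal D^j1=\partial_z^j\ell/\ell$, Gaussian integration by parts gives $\mathbb E_0[\mathcal D_i^j1\mid y]=h_j(y)$. By (11), a term survives at $t=0$ only if each $\mathcal D_i$ occurs an even number of times. Also $\mathbb Eh_2^2=2\theta^2$ and $\mathbb Eh_2^3=8\theta^3$.

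Apply (5) repeatedly to $\mathbb E_t[Q^ps_1s_2]$, where $s_1s_2=\mathcal D_1\mathcal D_21$. Its value at 0 vanishes. In the first derivative only the pair $(1,2)$ survives. In the second only the sequences $(1,3),(2,3)$ and $(2,3),(1,3)$ survive, each with coefficient $-1$. Writing $\simeq$ for equality up to remainders, Taylor's formula gives

$$\mathbb E_1[Q^ps_1s_2]\simeq2\theta^2\,\mathbb E_0Q^{p+1}-8\theta^3\,\mathbb E_0[Q^pQ_{13}Q_{23}].$$

The same rule, with fewer derivatives, gives

$$\mathbb E_1[Q^pQ_{23}s_1s_3]\simeq2\theta^2\,\mathbb E_0[Q^pQ_{13}Q_{23}],\qquad \mathbb E_1[Q^{p+2}s_1s_2]\simeq0,\qquad\mathbb E_1[Q^{p+1}Q_{13}s_1s_3]\simeq0 .$$

For $G=1$ the first derivative at 0 vanishes. So $\mathbb E_0F\simeq\mathbb E_1F$ whenever $F$ is a product of at least $p+1$ overlaps. Altogether,

$$\mathbb E[Q^p(s_1s_2U-s_1s_3V)]\simeq2\theta^2(a_{p+1}-\gamma b_p).$$

Insert this in (4) with $f(Q)=Q^p$, and divide by $d$. The left side is $a_{p+1}-pa_{p-1}/d+O(\alpha^{p+1}/d)$. The side-channel term is $ra_p+O(r\alpha^{p+1})$. This proves (6). ∎

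### A.7 Proposition 9

One example increases λ by at most $2/d$, so by monotonicity in $n$ we may assume $\lambda\ge1$. For $r\le3\delta^2$, equation (6) with $p=2$ and the bound $1/d\le\delta^3$ give

$$b_2\lesssim\delta\alpha^3+\delta^2\alpha^2+\delta^3\alpha+d^{-\beta/8}\alpha^4 .$$

Combine this with Lemma 5(b) and Young's inequality. For large $d$ there is a constant $C_1$ such that

$$a_3^{4/3}\le a_4\le C_1\delta^4+C_1a_3'/d\qquad(0\le r\le3\delta^2).\tag{12}$$

Suppose $a_3^{4/3}\ge2C_1\delta^4$ at $r=2\delta^2$. By monotonicity this persists on $[2\delta^2,3\delta^2]$, where (12) then gives $(-3a_3^{-1/3})'\ge d/(2C_1)$. Integrating,

$$3\,a_3(n,2\delta^2)^{-1/3}\ge\frac{d\delta^2}{2C_1}\ge\frac1{2C_1\delta}.$$

So $a_3(n,2\delta^2)\lesssim\delta^3$, whether or not the supposition holds. Integrating (12) over $[\delta^2,2\delta^2]$ now gives $\delta^2a_4(n,\delta^2)\lesssim\delta^6+\delta^3/d\lesssim\delta^6$. Monotonicity in $r$ completes the proof. ∎

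### A.8 Theorem 3(a)

We use an elementary fact. If Δ is a bounded random variable and $0<\zeta\le1$, then

$$\mathbb E[\Delta_+^3+\zeta\Delta_-^2]\lesssim\zeta\,\mathbb E\Delta_++\zeta^{3/2}\quad\Longrightarrow\quad\|\Delta\|_2\lesssim\zeta^{1/4}.\tag{13}$$

Indeed, $\mathbb E\Delta_+\le\|\Delta_+\|_3$ forces $\|\Delta_+\|_3\lesssim\zeta^{1/2}$, and then $\mathbb E\Delta_-^2\lesssim\zeta^{1/2}$.

**Step 1: choosing $r$.** Steps 1 and 2 assume only the hypothesis of Lemma 2. Let $\zeta=d^{-1/20}$. Since $0\le a_1\le1$, some $r\in[(1+\lambda)\zeta,\,2(1+\lambda)\zeta]$ has $a_1'\le1/\zeta$. Put $\mathcal V=\langle(Q-q)^2\rangle$. By Lemma 5(a), $\mathbb E\mathcal V\le3(d\zeta)^{-1/2}\le3\zeta^9$.

Interpolate example $n+1$ with $q_0=q$. Here and in Step 2, $q$ and $\mathcal V$ refer to the posterior given $\mathcal G$. Let $P=[\ell(y\mid z)]$ be the predictive density of A.5. Since $\ell\le C$, the new posterior average of $(Q-q)^2$ is at most

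$$\min\{4,\,C\mathcal V/P^2\}\le C\mathcal V^{1/3}P^{-2/3}.$$

The average of $P$ over $(k,\omega)$ is the half-normal density, whose cube root is integrable. By Jensen's inequality,

$$\mathbb E_t(Q-q)^2\lesssim\mathbb E\Big[\mathcal V^{1/3}\int P^{1/3}\,\mathrm dy\Big]\lesssim(\mathbb E\mathcal V)^{1/3}\lesssim\zeta^3.\tag{14}$$

**Step 2: the scalar equation.** Apply (4) with $n+1$ examples and $f(Q)=Q^p$, for $p=0,1$. Divide by $d$ and replace every overlap by $q$. Then use (5) to pass from $t=1$ to $t=0$. By (14), Cauchy–Schwarz and the moment bound of Lemma 7,

$$\mathbb E\Big[q^p\Big(q-r(1-q)-\frac nd(1-q)\,\mathbb E_0[s_1s_2\mid\mathcal G]\Big)\Big]=O\big((1+\lambda)\zeta^{3/2}\big).\tag{15}$$

Put $\tau=\theta q$. At $t=0$, given $\mathcal G$ and ω, the variable $y/\sqrt{1-\tau}$ has the law of $|a+\xi|$ with $a=\omega\sqrt{\tau/(1-\tau)}$. The posterior mean of a score is the score of the marginal law. So $\mathbb E_0[s_1s_2\mid\mathcal G,\omega]$ is $\theta/(1-\tau)$ times the Fisher information of $|a+\xi|$ about $a$.

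The density of $|a+\xi|$ at $x$ is $e^{-a^2/2}\cosh(ax)$ times the half-normal density. Its Fisher information is therefore $1-e^{-a^2/2}\,\mathbb E[\xi^2\operatorname{sech}(a\xi)]$. Averaging over $a$, with $\xi'$ an independent standard Gaussian, gives

$$1-\sqrt{1-\tau}\;\mathbb E[\xi^2\operatorname{sech}(\sqrt\tau\,\xi\xi')]=1-\sqrt{1-\tau}\,\psi(\tau),$$

where we used $\operatorname{sech}x=\mathbb E\cos(\Omega x)$. Thus the last term in the inner bracket of (15) is $\lambda q\varphi(q)$.

Put $\Delta=q-q^\star$. Subtracting $q^\star$ times the case $p=0$ from the case $p=1$ gives

$$\mathbb E\big[q\Delta(1-\lambda\varphi(q))-r(1-q)\Delta\big]=O\big((1+\lambda)\zeta^{3/2}\big).$$

By (2), the integrand is at least $c(1+\lambda)\Delta_+^3+r(\Delta_-^2-\Delta_+)$. From (13) and Step 1,

$$\|q-q^\star\|_2+\|Q-q^\star\|_2\lesssim\zeta^{1/4}\qquad\text{at }(n,r).\tag{16}$$

**Step 3: removing the side channel.** The coefficients of κ are nonnegative, so $\mathbb E\kappa(\theta Q)$ is nondecreasing in $r$. By (16), $1-R\le\kappa(\theta q^\star)+C\theta^2\zeta^{1/4}$. For the reverse bound we claim that

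$$a_2(n,0)\ge(q^\star)^2-C\zeta^{1/4}.\tag{17}$$

This is trivial for $\lambda\le1$. Otherwise let $h=\lceil n\sqrt\zeta\,\rceil$. Since $(\nu,\lambda)$ is regular and $d$ is large, Lemma 2 covers $n-h$ examples. So (16) holds there, for some $r\lesssim\lambda\zeta$. By (9), the root decreases by $O(\sqrt\zeta)$. The loss in Lemma 5(c) is $O(d\lambda\zeta/(\theta^2h))=O(\sqrt\zeta)$. This proves (17).

Finally, Jensen's inequality and the Lipschitz bound of A.1 give

$$1-R\ge\kappa\big(\theta\sqrt{a_2(n,0)}\big)\ge\kappa(\theta q^\star)-C\theta^2\zeta^{1/4}.$$

Since $\zeta^{1/4}=d^{-1/80}$ and $1-\nu_{\rm eff}=\theta q^\star$, part (a) follows. ∎

### A.9 Theorem 3(b)

**Below the window.** Let $r=0$ and $\lambda\le1+d^{-1/3}$. Proposition 9 gives $a_4\lesssim d^{-4/3}$, so (6) with $p=1$ reads

$$(1-\lambda)a_2+\lambda\gamma\,b_1=\frac{1+O(d^{-\beta/8})}d,\qquad b_1=\mathbb E\operatorname{tr}T_2^3\ge0.\tag{18}$$

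Now suppose $\lambda\le1-d^{-1/3}$. Then (18) gives $a_2\le2/(d\varepsilon)$, and hence $b_1\le\mathbb E|Q|^3\le\sqrt{a_2a_4}\lesssim N^{-1/6}/d$. Substituting back,

$$a_2=\frac{1+O(d^{-\beta/8}+N^{-1/6})}{d\varepsilon}.$$

Also $a_4/a_2\lesssim d^{-1/3}$ and $N\le d$. The first asymptotic formula now follows from (7).

**Just above the window.** Let $\lambda=1+\varepsilon$, with $\varepsilon\le d^{-\beta}$ and $N$ above a large constant. Put $\zeta=N^{-\beta/12}\le1/2$ and $x^\star=\varepsilon/(\lambda\gamma)$. By Proposition 9, $\|q\|_4\le\|Q\|_4\lesssim\varepsilon$ for $r\le\varepsilon^2$. So some $r\in[\varepsilon^2\zeta,2\varepsilon^2\zeta]$ has $a_1'\lesssim1/(\varepsilon\zeta)$. At this $r$, Lemma 5(a) gives

$$\|Q-q\|_2\lesssim\varepsilon(N\zeta)^{-1/4}\le\varepsilon\zeta^{3/2}.$$

Replace all overlaps by $q$ in (6) for $p=0,1$, using Hölder's inequality. Each of $d^{-\beta/8}$, $1/N$ and ε is at most $\zeta^{3/2}$, so

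$$\mathbb E\big[q^p\big(\lambda\gamma\,q(q-x^\star)-r\big)\big]=O(\varepsilon^{p+2}\zeta^{3/2}).$$

Put $\Delta=q/x^\star-1\ge-1$ and $\tilde r=r/(\lambda\gamma(x^\star)^2)\asymp\zeta$. The two equations combine to give

$$\mathbb E[(1+\Delta)\Delta^2-\tilde r\Delta]=O(\zeta^{3/2}).$$

The integrand is at least $\Delta_+^3+\tilde r(\Delta_-^2-\Delta_+)$. By (13),

$$a_2(n,r)=(x^\star)^2\,(1+O(\zeta^{1/4})).\tag{19}$$

This bounds $a_2(n,0)$ from above. For the lower bound, remove $h=\lceil d\varepsilon\sqrt\zeta/(2\theta^2)\rceil$ examples. This multiplies ε, ζ and $x^\star$ by $1+O(\sqrt\zeta)$. So (19) holds at $n-h$, for some $r\le\varepsilon^2$ with $r\lesssim\varepsilon^2\zeta$. Since $a_1(n,r)\lesssim\varepsilon$, the loss in Lemma 5(c) is $O(\varepsilon^2\sqrt\zeta)$. Thus (19) also holds at $(n,0)$.

Lemma 2 gives $q^\star=x^\star(1+O(\varepsilon))$. Together with (7) and $a_4\lesssim\varepsilon^4$, this proves the second asymptotic formula in this range, with $c_0=\beta/48$.

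**Far above the window.** Let $(\nu,\lambda)$ be regular with $\lambda\ge1+d^{-\beta}$. Then $\kappa(\theta q^\star)\asymp\theta^2\varepsilon^2\ge\theta^2d^{-1/100}$. Part (a) gives relative error $O(d^{-1/400})$, which is $O(N^{-c_0})$.

**The window and the remaining cases.** For regular $(\nu,\lambda)$, the two formulas give the stated orders once $N\ge N_0$, a large constant. For $N\le N_0$, Proposition 9 gives $a_2\lesssim d^{-2/3}$. Comparison with a shorter context having $\lambda<1$ and $N\in[N_0,2N_0]$ gives $a_2\gtrsim d^{-2/3}$. By (7), this proves the orders for $N\le N_0$. It also proves the second formula for $1\le N\le N_0$, after enlarging its constant.

If $(\nu,\lambda)$ is not regular, compare with a shorter context having $\lambda\in[1.4,1.5]$. This gives $1-R\asymp\theta^2$, as claimed. ∎

### A.10 Theorem 3(c) and Corollary 4

Let Λ be the largest eigenvalue of $T_2(n,0)$. A top eigenvector, with ties broken uniformly, is Bayes-optimal and rotation-equivariant. Hence $\rho=\mathbb E\Lambda$.

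Take ζ and $r$ as in (16). Since $\Lambda^2\le\langle Q^2\rangle$, we have $\rho\le\sqrt{a_2(n,r)}\le q^\star+C\zeta^{1/4}$. By (16) and (17),

$$\mathbb E\|T_2(n,r)-T_2(n,0)\|^2=a_2(n,r)-a_2(n,0)\lesssim\zeta^{1/4}.$$

Because $T_2(n,r)\succeq mm^\top$, its largest eigenvalue is at least $q$. Therefore $\rho\ge q^\star-C\zeta^{1/8}$, and $\zeta^{1/8}=d^{-1/160}$.

Now let $1\le\lambda\le1+d^{-1/3}$ and $r=0$. Proposition 9 gives $\|\Lambda\|_4\le\|Q\|_4\lesssim d^{-1/3}$. By (18),

$$1/d\lesssim b_1\le\mathbb E[\Lambda\langle Q^2\rangle]\le\|\Lambda\|_2\,\|Q\|_4^2,$$

so $\|\Lambda\|_2\gtrsim d^{-1/3}$. Hölder's inequality $\|\Lambda\|_2^3\le\|\Lambda\|_1\|\Lambda\|_4^2$ then gives $\rho\asymp d^{-1/3}$.

For Corollary 4, take $\nu_0=0.01$. Then $-C\le\varphi'\le-c$ and $\varphi(x)\ge c(1-x)$, with absolute constants. So $q^\star$ increases with λ, and it crosses the levels $x\pm Cd^{-1/160}$ at $\lambda=(1+o(1))/\varphi(x)$, uniformly in ν. The corollary follows from (c) and $n=\lambda d/(2\theta^2)$. ∎
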